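\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\xok}{x^{\rm ok}}
\newcommand{\xko}{x^{\rm ko}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Pko}{P^{\rm ko}}
\newcommand{\thG}{\theta_{\rm G}}
\newcommand{\thM}{\theta_{\max}}
\newcommand{\DKL}[2]{\mathcal{D}_{\rm KL}\left(#1\Vert#2\right)}

\title{When Compressing More Reveals More: Invisible Anomalies in Optimally Compressed Non-Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressor tuned to a normal signal is also applied to anomalous ones. We ask whether raising its distortion can make an anomaly easier to detect. The compressor is the rate-distortion optimal test channel for squared error, extended analytically outside the support of the normal source. That source has a density and finite variance.

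For every non-Gaussian scalar source, we show that some anomaly is exactly invisible to all detectors at one distortion and visible at a larger one. The invisibility can be placed at any distortion strictly between the end of the Shannon lower bound regime and the zero-rate point. In any dimension, the same reversal occurs in every interval of positive-rate distortions if the source has tails lighter than every Gaussian. With no such tail assumption, distinguishability is monotone for all anomalies only if the source is Gaussian. Otherwise it can grow by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A monitoring system often compresses its sensor readings before any detector sees them. The compressor is designed for the normal behaviour of the plant and keeps running unchanged when that behaviour becomes anomalous. A designer who expects detection to suffer from distortion will assume that spending more bits is a safe choice: whatever could be detected before can still be detected afterwards. Here we examine that assumption.

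Marchioni, Enttsel, Mangia, Rovatti and Setti \cite{Marchioni} model this situation by feeding an anomalous source to the test channel that is optimal for the normal one. For Gaussian signals, they prove that an anomaly-agnostic measure of distinguishability vanishes on the white anomaly at a critical distortion. Their anomaly-aware measure $\kappa$ behaves differently, and in their experiments it vanishes only when the rate does. This suggests that critical distortions are a weakness of uninformed detectors. We ask whether the compressor can have critical distortions of its own, at which it erases an anomaly that a coarser compressor lets through.

Testing under a rate constraint goes back to \cite{Ahlswede}, where the encoder is chosen for the test. In \cite{RDD}, rate, distortion and distinguishability are optimized jointly within a Gaussian framework. The cost of rate-distortion optimal compression for a localization task is studied in \cite{Weiss}, again for Gaussian signals. The effect we look for cannot occur with a Gaussian normal source.

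The closest classical topic is successive refinement, which holds when the coarse optimal channel is a degraded version of the fine one \cite{Equitz}; see \cite{Kostina} for general alphabets. It holds for Gaussian sources, fails for some Gaussian mixtures \cite{Chow}, and under squared error always holds up to half a bit per sample \cite{Lastras}. Its failure, however, does not produce an anomaly. Ordering two channels by their output divergences, as in the less-noisy order \cite{Korner,Makur}, asks less than degradation. Requiring only that what is invisible through the fine channel stays invisible through the coarse one asks less still. It is this last property that we mainly set out to disprove.

Our tools have several precedents. The form of the optimal channel is classical \cite{Csiszar}. Rose \cite{Rose} showed that its output is discrete for scalar sources when the Shannon lower bound is not tight, and complex analysis is used in \cite{PW} to count the atoms in the equivalent mixture-fitting problem. Recognizing a Gaussian from the absence of complex zeros is Cram\'er's idea \cite{Cramer}, recently applied to estimation in \cite{Zhang}. Our main analytic lemma is in the spirit of the Clarkson--Erd\H{o}s theorem on incomplete M\"untz systems \cite{Clarkson}. It concerns translates of a Gaussian, whose completeness is studied in \cite{Zalik}.

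For normal sources with a density and finite variance, we show that:
\textit{i}) for a scalar source, every distortion strictly between the Shannon lower bound regime and the zero-rate point erases some anomaly that is visible at an open dense set of distortions, and this range is empty only in the Gaussian case;
\textit{ii}) for a scalar source with light tails, finitely many such distortions can be prescribed at once, with an anomaly that has the normal mean and energy;
\textit{iii}) for a vector source with light tails, exact reversals occur in every interval of positive-rate distortions;
\textit{iv}) for any non-Gaussian vector source, $\kappa$ can grow with distortion by an unbounded factor.

Section~\ref{sec:rd} describes the optimal encoder, and Section~\ref{sec:anom} identifies the anomalies it hides. Section~\ref{sec:main} states the results, which Section~\ref{sec:ex} illustrates on the uniform source. All lemmas and theorems are proved in the Appendix.

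\section{Rate vs. distortion for general sources}
\label{sec:rd}

Throughout, the normal signal $\xok\in\RR^n$ has a probability density function (PDF) $f$, zero mean and finite energy $\sigma^2=\Exp\|\xok\|^2$. Information is measured in nats, and $\varphi_\theta$ is the PDF of a zero-mean Gaussian vector with covariance $\theta I_n$. As in \cite{Marchioni}, we adopt a per-use analysis in which the compressor is represented by its test channel.

Let $\xh$ be the reconstruction and $D=\Exp\|\xok-\xh\|^2$. The rate-distortion curve $\rho(\delta)$ is traced by minimizing
\begin{equation}
\label{eq:lag}
I(\xok;\xh)+\frac{D}{2\theta}
\end{equation}
for each \emph{level} $\theta>0$. For Gaussian sources, $\theta$ is the reverse water-filling parameter.

We take $y=\xh/\theta$ as the compressed symbol. Given a candidate law $Q$ for $\xh$, let $\nu$ be the corresponding law of $y$ multiplied by $e^{-\theta\|y\|^2/2}$, and set
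\begin{align}
L(x)&=\int e^{x\cdot y}\,\nu(\dd y)\\
W(\dd y|x)&=\frac{e^{x\cdot y}}{L(x)}\,\nu(\dd y)\label{eq:W}\\
F(y)&=e^{\theta\|y\|^2/2}-\int e^{x\cdot y}\frac{f(x)}{L(x)}\,\dd x\label{eq:F}
\end{align}
The function $g=L\varphi_\theta$ is the PDF $Q*\varphi_\theta$. We call the support $Y$ of $\nu$ the \emph{alphabet}. A subscript $\theta$ marks these objects for the optimal $Q$. Finally, let
\[
\thM=\inf\left\{\theta:\ \Exp\, e^{\xok\cdot y}\le e^{\theta\|y\|^2/2}\ \text{for all } y\right\}
\]
which is positive and may be infinite.

The following Lemma collects mostly classical facts \cite{Csiszar,Rose} in the form we need.

\begin{lemma}
\label{lem:enc}
For each $\theta>0$, exactly one joint law minimizes \eqref{eq:lag}. It has the following properties.
\begin{enumerate}[i)]
\item Its output law $Q_\theta$ is the only law for which $F\ge0$ on $\RR^n$. Its encoder is $W_\theta$, and $F_\theta=0$ on $Y_\theta$.
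\item $\Exp[\xok|\xh]=\xh$.
\item $Q_\theta$ is weakly continuous in $\theta$ and tends to the law of $\xok$ as $\theta\to0$. The rate is zero exactly when $\theta\ge\thM$. The distortion is an increasing bijection from $(0,\thM)$ onto $(0,\sigma^2)$.
\item If $s<t<\thM$, then $\ln L_s-\ln L_t$ is not an affine function.
\end{enumerate}
\end{lemma}

Hence, levels and distortions are interchangeable. The function $L_\theta$ is entire. Completing the square and using Jensen's inequality with ii) give, for $z\in\CC^n$ and $x\in\RR^n$,
\begin{equation}
\label{eq:Lbounds}
|L_\theta(z)|\le e^{\|{\rm Re}\,z\|^2/(2\theta)},\qquad L_\theta(x)\ge e^{-\sigma^2/(2\theta)}
\end{equation}

Optimality does not determine the encoder on inputs that the normal source never produces. We use \eqref{eq:W} for every $x$, which is the unique analytic extension. The anomalies constructed in Theorems~\ref{th:prescribed} and~\ref{th:gauss} never rely on this convention. Those of Theorems~\ref{th:scalar} and~\ref{th:vector} rely on it only if $f$ vanishes on a set of positive measure.

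\section{Anomalies and their visibility}
\label{sec:anom}

An \emph{anomaly} is a source $\xko$ whose law $\Pko$ differs from that of $\xok$. Passing it through $W_\theta$ gives a reconstruction with law $Q_\theta^{\rm ko}$. The anomaly-aware distinguishability of \cite{Marchioni} is
\[
\kappa(\theta)=\DKL{Q^{\rm ko}_\theta}{Q_\theta}+\DKL{Q_\theta}{Q^{\rm ko}_\theta}
\]

We call the anomaly \emph{invisible} at $\theta$ if $\kappa(\theta)=0$, and \emph{visible} otherwise. In the first case the two compressed streams have the same law, so no detector does better than guessing, however long it observes. In the second case, enough independent instances make both error probabilities as small as desired.

For scalar sources we need one more threshold. Let $\thG$ be the supremum of the $\theta$ for which $f=Q*\varphi_\theta$ for some law $Q$, with $\thG=0$ if there is none. This is where the Shannon lower bound stops being tight.

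\begin{lemma}
\label{lem:inv}
An anomaly is invisible at $\theta$ if and only if
\begin{equation}
\label{eq:inv}
\int \frac{e^{x\cdot y}}{L_\theta(x)}\,\Pko(\dd x)=e^{\theta\|y\|^2/2}\quad\text{for $\nu_\theta$-almost all $y$}
\end{equation}
The law with PDF $g_\theta$ always satisfies \eqref{eq:inv}. Moreover, for $n=1$:
\begin{enumerate}[i)]
\item if $\theta<\thG$, no anomaly is invisible at $\theta$;
\item if $\theta>\thG$, then $F_\theta\not\equiv0$, and $Y_\theta$ is a discrete set of zeros of $F_\theta$ of order at least two;
\item $\thG\le\thM$, with equality only if $\xok$ is Gaussian.
\end{enumerate}
\end{lemma}

Thus $g_\theta$ is an invisible anomaly as soon as $\theta>\thG$. This alone gives no reversal, since $g_\theta$ may remain invisible at every coarser level. We need a supply of invisible anomalies too rich for another encoder to hide all of them.

\section{Critical levels for anomaly-aware detection}
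\label{sec:main}

\subsection{Scalar sources}

By \eqref{eq:inv}, a PDF $(1+h)g_s$ is invisible at level $s$ when the bounded function $h$ is orthogonal, with weight $\varphi_s$, to all exponentials $e^{xy}$ with $y\in Y_s$. The supply of invisible anomalies is therefore governed by the closed span of these exponentials.

The alphabet may be infinite, and we have no lower bound on the spacing of its points. The next Lemma shows that the closed span is nevertheless very small. It uses the fact that optimality makes each point of the alphabet a \emph{double} zero.

\begin{lemma}
\label{lem:closure}
Let $\Phi\not\equiv0$ be an entire function on $\CC$ that is real on $\RR$ and satisfies $|\Phi(w)|\le2e^{({\rm Im}\,w)^2/2}$. Let $Y$ be a set of real zeros of $\Phi$ of order at least two. For each $r$ there is $C_r$ such that
\[
\max_{z\in\CC,\,|z|\le r}|v(z)|\le C_r\int_\RR|v(x)|\,\varphi_1(x)\,\dd x
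\]
for every finite linear combination $v$ of the functions $x\mapsto e^{xy}$, $y\in Y$. Consequently, every element of their closed span in $L^1(\varphi_1)$ agrees almost everywhere with an entire function.
\end{lemma}

The transition probabilities \eqref{eq:W} at another level $t$ have poles at the complex zeros of $L_t$. As a result, that encoder can hide everything hidden at level $s$ only if $L_s/L_t$ is entire. The following Lemma shows that this is rare.

\begin{lemma}
\label{lem:rigid}
Let $G$ be entire on $\CC^n$ with $G(0)\ne0$, and let $\mathcal{E}$ be the set of levels $t$ for which $G/L_t$ is entire.
\begin{enumerate}[i)]
\item If $\mathcal{E}$ is dense in an open interval, then $\ln L_t-\ln L_{t'}$ is a polynomial of degree at most two on $\RR^n$ for all $t,t'$ in that interval.
\item If $n=1$, then $\mathcal{E}$ is nowhere dense in $(\thG,\thM)$.
\end{enumerate}
\end{lemma}

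Together, the two Lemmas yield our main result.

\begin{theorem}
\label{th:scalar}
Let $n=1$ and let $\xok$ be non-Gaussian, so that $\thG<\thM$. For every $s\in(\thG,\thM)$ there is a zero-mean anomaly with a PDF such that $\kappa(s)=0$, while $\kappa(t)>0$ for all $t$ in an open dense subset of $(0,\thM)$.
\end{theorem}

In particular, an arbitrarily small increase in distortion can turn an undetectable anomaly into a detectable one. The range of $s$ cannot be enlarged, except possibly by its endpoints: nothing is invisible below $\thG$, and everything is invisible from $\thM$ on. Section~\ref{sec:ex} shows that ``open dense subset'' cannot be replaced by ``all other levels''.

The anomaly of Theorem~\ref{th:scalar} need not have the normal energy. More can be said if $\xok$ has \emph{light tails}, by which we mean that $\Exp\,e^{a\|\xok\|^2}<\infty$ for every $a$. All bounded signals qualify.

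\begin{theorem}
\label{th:prescribed}
Let $n=1$ and let $\xok$ have light tails. Fix levels $s_1,\dots,s_m$, an integer $k\ge0$ and $\epsilon\in(0,1)$. There is an anomaly with PDF $(1+h)f$, $|h|\le\epsilon$, and the same first $k$ moments as $\xok$, such that
\[
\kappa(s_1)=\dots=\kappa(s_m)=0
\]
while $\kappa>0$ on an open dense subset of $(0,\thM)$.
\end{theorem}

\subsection{Vector sources}

For $n>1$ the alphabet need not be discrete, and the planar argument behind Lemma~\ref{lem:closure} is not available. For light tails, a different argument compares the geometry of the alphabets.

\begin{theorem}
\label{th:vector}
Let $n\ge1$ and let $\xok$ have light tails. Every infinite increasing sequence in $(0,\thM)$ has two consecutive terms $s<t$ for which some anomaly with a PDF satisfies $\kappa(s)=0<\kappa(t)$. In particular, every open subinterval of $(0,\thM)$ contains such a pair.
\end{theorem}

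Without the tail assumption we obtain an unbounded ratio in place of an exact zero. This still decides when distinguishability is monotone in the distortion.

\begin{theorem}
\label{th:gauss}
Let $n\ge1$. If $\xok$ is Gaussian, then $\kappa$ is non-increasing for every anomaly. Otherwise there are levels $s<t<\thM$ with the following property. For every $C>0$ and $\epsilon\in(0,1)$, some anomaly with PDF $(1+h)f$, $|h|\le\epsilon$, and the same mean and covariance as $\xok$ satisfies $\kappa(t)>C\kappa(s)$.
\end{theorem}

\section{Numerical examples}
\label{sec:ex}

For the uniform source, optimal encoders can be certified by hand. Consider a candidate $Q$ whose encoder maps $\xok$ to $Q$ and satisfies $\Exp[\xok|y]=\theta y$. These two conditions say that $F=F'=0$ on the alphabet.

Now $F$ is the Laplace transform of $(g-f)/L$. By the rule of signs \cite[Part V]{Polya}, its real zeros, counted with multiplicity, are no more numerous than the sign changes of $g-f$. Also, $F(y)>0$ for large $|y|$. Hence, if $g-f$ changes sign at most $2|Y|$ times, then $F\ge0$ and $Q$ is optimal by Lemma~\ref{lem:enc}.

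\subsection{An explicit reversal}

Let $\xok$ be uniform on $[-\sqrt3,\sqrt3]$. For $0<a\le2/\sqrt3$, take two equiprobable symbols $\pm a$ and the level $\theta=\Exp[\xok\tanh(a\xok)]/a$, so that
\[
W(\pm a|x)=\frac{1\pm\tanh(ax)}{2}
\]
Since $\theta a^2\le a\Exp|\xok|\le1$, the PDF $g\propto\cosh(ax)\varphi_\theta(x)$ decreases in $|x|$. Thus $g-f$ has at most four sign changes and the encoder is optimal. As $a$ decreases, $D=1-\theta^2a^2$ grows from about $0.50$ to $1$.

Let $\xko$ take the values $-\frac32,-1,\frac12,1,\frac32$ with probabilities $0.04$, $0.41$, $0.30$, $0.11$, $0.14$. Like $\xok$, it has zero mean and unit energy. With $T=\tanh(a/2)$, the bias of the compressed symbol is
\[
\beta=\Exp\tanh(a\xko)=\frac{T^3(5T^2-1)}{5(1+T^2)(1+3T^2)}
\]
and $\kappa=\frac\beta2\ln\frac{1+\beta}{1-\beta}$. The anomaly is invisible at $T^2=1/5$, where $D\approx0.57$. It is visible at every larger distortion below $1$.

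\subsection{An exceptional pair of levels}

Let $\xok$ be uniform on $[-b,b]$, and set $p=\Exp\tanh^2\xok$, $t=\Exp[\xok\tanh\xok]$ and $s=t/(1+p)$. The difference $(1+p)\,{\rm artanh}\,p-t$ is about $0.005$ at $b=2.8$ and about $-0.006$ at $b=2.9$. Fix a root $b$ between these values, so that $p=\tanh s$ and $t<1.312$.

At level $t$, take two equiprobable symbols $\pm1$, so that $L_t\propto\cosh x$. At level $s$, take the symbols $-2,0,2$ with probabilities $\frac{1+p}4,\frac{1-p}2,\frac{1+p}4$. Since $p=\tanh s$, this gives $L_s\propto\cosh^2x$. Both candidates satisfy the two conditions above.

Both $g_s$ and $g_t$ are even and unimodal on $x>0$, so $g-f$ has at most six sign changes. At level $t$ there are at most four, because
\[
g_t(0)=e^{-t/2}/\sqrt{2\pi t}>0.18>1/(2b)
\]
Hence both encoders are optimal.

The fine encoder outputs the sum of two independent uses of the coarse one, from which a single use can be simulated. Therefore every anomaly invisible at $s$ is also invisible at $t$. This is why Theorems~\ref{th:scalar} and~\ref{th:prescribed} must allow exceptional levels.

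\section{Conclusion}

Among sources with a density and finite variance, only the Gaussian guarantees that lowering the distortion of the optimal test channel never harms an anomaly-aware detector. For all other scalar sources, and for light-tailed vector sources, a finer compressor can erase an anomaly that a coarser one preserves. No choice of detector can compensate for this.

Two questions remain open. We have not proved exact reversals for vector sources without light tails, where we obtain only an unbounded ratio. We also do not know whether the anomalies of Theorems~\ref{th:scalar} and~\ref{th:vector} can always be given the normal energy.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
A minimizing sequence for \eqref{eq:lag} has bounded distortion, so its joint laws are tight. Both terms of \eqref{eq:lag} are weakly lower semicontinuous, and thus a minimizer exists.

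i) Put $J(Q)=-\Exp\ln[(2\pi\theta)^{n/2}(Q*\varphi_\theta)(\xok)]$. Let $W_Q$ be the channel \eqref{eq:W} built from $Q$, regarded as a channel to $\xh$. For any channel $K$ with output law $Q_K$,
\begin{multline*}
I+\frac{D}{2\theta}+\DKL{Q_K}{Q}\\
=J(Q)+\Exp\,\DKL{K(\cdot|\xok)}{W_Q(\cdot|\xok)}
\end{multline*}
Taking $K=W_Q$ shows that the minimum of \eqref{eq:lag} is at most $\inf J$. Taking $K$ optimal and $Q=Q_K$ then shows that $K=W_Q$ and that $Q$ minimizes $J$.

By strict concavity of the logarithm, two minimizers of $J$ give the same $Q*\varphi_\theta$ on a set of positive Lebesgue measure. By analyticity they give the same function, so they coincide.

Differentiating $J$ from $Q_\theta$ towards the point mass at $\alpha$ gives, by monotone convergence,
\[
c(\alpha):=\Exp\frac{\varphi_\theta(\xok-\alpha)}{g_\theta(\xok)}\le1
\]
Since $F_\theta(y)=e^{\theta\|y\|^2/2}[1-c(\theta y)]$, we get $F_\theta\ge0$. The Laplace transform in \eqref{eq:F} is thus finite everywhere, so $c$ and $F_\theta$ extend to entire functions. As $\int c\,\dd Q_\theta=1$, we have $F_\theta=0$ on $Y_\theta$. Conversely, if $c\le1$ for a law $Q$, Jensen's inequality gives $J(Q)-J(Q')\le\ln\int c\,\dd Q'\le0$ for every $Q'$.

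ii) Replacing $\xh$ with $\Exp[\xok|\xh]$ does not increase $I$. It strictly decreases $D$ unless the two coincide.

iii) The minimum of \eqref{eq:lag} is finite and concave in $1/\theta$, hence continuous. By ii), $\Exp\|\xh\|^2=\sigma^2-D$, so the optimal joint laws form a tight family. By semicontinuity, any limit point as $\theta_k\to\theta$ is the minimizer at $\theta$, and each term of \eqref{eq:lag} converges. So $Q_\theta$ and $D(\theta)$ are continuous.

For every $\delta>0$, $\rho(\delta)$ is finite and $D(\theta)\le\delta+2\theta\rho(\delta)$. Hence $D\to0$ as $\theta\to0$. As $\theta\to\infty$, we have $I\le\sigma^2/(2\theta)\to0$, so limit points are product laws and $D\to\sigma^2$. The point mass at $0$ has $L=1$, and by i) it is optimal exactly when $\theta\ge\thM$.

Comparing \eqref{eq:lag} at two levels shows that $D$ is non-decreasing. If $D(s)=D(t)$ with $s\ne t$, the rates are equal too, and by uniqueness so are the joint laws. Then
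\[
\varphi_s(x-\alpha)/g_s(x)=\varphi_t(x-\alpha)/g_t(x)
\]
for $x$ in the support of $\xok$ and $\alpha$ in that of $Q_t$. It follows that $(x-x')\cdot(\alpha-\alpha')=0$ for all such points. Since $\xok$ has a PDF, $Q_s=Q_t$ is a point mass and $s,t\ge\thM$.

iv) If $L_s=Ce^{b\cdot x}L_t$, the encoder at level $s$ is the one at level $t$ followed by $y\mapsto y+b$. By ii), $ty=\Exp[\xok|y]=s(y+b)$. Hence $y$ is constant, which contradicts $t<\thM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The two sides of \eqref{eq:inv} are the densities, with respect to $\nu_\theta$, of the anomalous and the normal law of $y$. The PDF $g_\theta$ satisfies \eqref{eq:inv} because $g_\theta/L_\theta=\varphi_\theta$.

i) Here $f=Q*\varphi_\theta$ for a law $Q$ with a positive PDF. This $Q$ has $F\equiv0$, so it is $Q_\theta$. If \eqref{eq:inv} holds, it does so for Lebesgue-almost every $y$. Uniqueness of Laplace transforms then shows that $\Pko$ has PDF $L_\theta\varphi_\theta=f$.

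ii) If $F_\theta\equiv0$, the same uniqueness gives $f=g_\theta$, so $\theta\le\thG$. Otherwise $F_\theta$ is a non-zero entire function that is non-negative on $\RR$. Its real zeros are isolated and of even order.

iii) Comparing variances gives $\thG\le\sigma^2$, with equality only for a Gaussian. Expanding the inequality that defines $\thM$ at $y=0$ gives $\sigma^2\le\thM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
For $|z|\le r$ we construct a function $h$ with $|h|\le C_r$ such that
\begin{equation}
\label{eq:repr}
\int h(x)e^{xy}\varphi_1(x)\,\dd x=e^{zy}\qquad(y\in Y)
\end{equation}
Then $v(z)=\int hv\varphi_1$, which gives the inequality. A sequence of such $v$ that converges in $L^1(\varphi_1)$ then converges locally uniformly on $\CC$, which gives the last claim.

Write $w=\xi+i\eta$, and let $\dd A$ be the area element. The constant $C_r$ may change from line to line.

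\emph{Step 1: a barrier around the real axis.}
Let $\Psi(w)=\Phi(w)e^{3w^2/4}$, so that
\begin{equation}
\label{eq:Psi}
|\Psi(w)|\le2e^{(3\xi^2-\eta^2)/4},\qquad|\Psi(\bar w)|=|\Psi(w)|
\end{equation}
If $\Psi\not\equiv0$ were bounded on one of the half-planes $\xi>0$ or $\xi<0$, we would have $\int\ln|\Psi(i\eta)|(1+\eta^2)^{-1}\dd\eta>-\infty$. This contradicts \eqref{eq:Psi}.

Hence the set $\{|\Psi|>2\}$, which lies in $\{\eta^2<3\xi^2\}$, has a component in each half-plane. By the maximum principle both components are unbounded, and so are their real parts. Join them by a compact arc that avoids the zeros of $\Psi$, and choose $m\in(0,1)$ below the minimum of $|\Psi|$ on the arc. Every vertical strip is then crossed from left to right by a path on which $|\Psi|>m$.

Let $c_0=4\ln(6/m)$ and
\[
K_\pm=\{w:\ \pm\eta>0,\ \eta^2\ge3\xi^2+c_0\}
\]
By \eqref{eq:Psi}, $|\Psi|\le m/3$ on $K_\pm$. Let $O_\pm$ be the component of $\{|\Psi|<m\}$ that contains $K_\pm$.

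Neither component meets $\RR$. Indeed, suppose that a path in $O_+$ joins a real point to $K_+$. Continue it vertically to infinity and add its mirror image. This gives a curve that runs through a vertical strip from bottom to top, and on which $|\Psi|<m$. It must meet one of the crossing paths above, which is impossible. The case of $O_-$ is symmetric.

\emph{Step 2: a cutoff.}
Take a smooth function $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,\infty)$. Set $\chi=\chi_0(|\Psi|/m)$ on $O_+\cup O_-$ and $\chi=1$ elsewhere. Since $|\Psi|=m$ on the boundaries of $O_\pm$, the function $\chi$ is smooth and equals $1$ near $\RR$. It vanishes on $K_\pm$.

The derivative $\bar\partial\chi$ is supported in $\{m/3\le|\Psi|\le m\}$ and is bounded by a multiple of $|\Psi'|$. Apply Jensen's formula, centred at a point where $|\Psi|>2$. By \eqref{eq:Psi}, the equation $\Psi(w)=a$ has $O(R^2)$ solutions in $|w|\le R$, uniformly in $|a|\le m$. Since $|\Psi'|^2$ is the Jacobian of $\Psi$, it follows that
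\begin{equation}
\label{eq:area}
\int_{|w|\le R}|\bar\partial\chi|^2\,\dd A=O(R^2)\qquad(R\to\infty)
\end{equation}

\emph{Step 3: interpolation.}
Let $G_0(w)=e^{zw-w^2/2}$, so that $|G_0|^2\le e^{\eta^2-\xi^2+2r|w|}$. The function
\[
\psi=\ln|\Phi|+\frac{\eta^2}{2}-\frac{|w|^2}{8}
\]
is subharmonic. On the support of $\bar\partial\chi$ we have $|\Phi|\ge\frac m3e^{-3(\xi^2-\eta^2)/4}$, and therefore
\[
|G_0|^2e^{-\psi}\le\frac3m\,e^{-|w|^2/8+2r|w|}
\]
With \eqref{eq:area}, this gives $\int|G_0\bar\partial\chi|^2e^{-\psi}\dd A\le C_r$.

H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander} states that, for subharmonic $\psi$, the equation $\bar\partial U=V$ has a solution with
\[
\int\frac{|U|^2e^{-\psi}}{(1+|w|^2)^2}\,\dd A\le\int|V|^2e^{-\psi}\,\dd A
\]
whenever the right-hand side is finite. Apply it with $V=G_0\bar\partial\chi$. Then $G=\chi G_0-U$ is entire, and $U$ is holomorphic near $\RR$.

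Near $y\in Y$, the double zero of $\Phi$ makes $e^{-\psi}$ at least a positive multiple of $|w-y|^{-2}$, which is not integrable. Hence $U(y)=0$, and $G=G_0$ on $Y$.

\emph{Step 4: growth.}
The bound on $\Phi$ gives $e^{-\psi}\ge\frac12e^{-\eta^2+|w|^2/8}$. On the support of $\chi$ we have $\xi^2\ge(|w|^2-c_0)/4$, so that
\[
|\chi G_0|^2e^{-\eta^2}\le e^{(c_0-|w|^2)/4+2r|w|}
\]
These two facts give $\int|G|^2e^{-\eta^2+|w|^2/9}\dd A\le C_r$. The sub-mean value inequality on unit discs then yields
\[
|G(w)|\le C_r\,e^{\eta^2/2-|w|^2/20}
\]

Define $h(x)=\int G(x+i\eta)\varphi_1(\eta)\,\dd\eta$, so that $|h|\le C_r$. For real $y$, the left-hand side of \eqref{eq:repr} equals
\[
e^{y^2/2}\iint G(y+\xi+i\eta)\varphi_1(\xi)\varphi_1(\eta)\,\dd\xi\,\dd\eta=e^{y^2/2}G(y)
\]
by the mean value property on circles. For $y\in Y$ this is $e^{zy}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
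i) By Lemma~\ref{lem:enc} and \eqref{eq:Lbounds}, $L_t$ depends continuously on $t$, uniformly on compact subsets of $\CC^n$. Fix $v\in\RR^n$, and let $Z\subset\CC$ be the discrete zero set of $w\mapsto G(wv)$.

For $t\in\mathcal{E}$, the zeros of $w\mapsto L_t(wv)$ lie in $Z$. Since $L_t(0)>0$, Hurwitz's theorem extends this to all $t$ in the interval. By the argument principle, the multiplicity at each point of $Z$ is continuous in $t$, hence constant.

Thus $L_t(wv)$ and $L_{t'}(wv)$ have the same zeros, and by \eqref{eq:Lbounds} both have order at most two. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two in $w$. This holds for every $v$, so the real-analytic function $\ln L_t-\ln L_{t'}$ has no Taylor terms of degree above two.

ii) Otherwise, i) gives distinct $t,t'\in(\thG,\thM)$ with $L_t=Ce^{ax^2+bx}L_{t'}$. Exchanging them if needed, assume $a\ge0$. If $a>0$, then $\nu_t$ is a multiple of the convolution of $\nu_{t'}$ with a Gaussian. This is impossible because $Y_t$ is discrete. If $a=0$, we contradict Lemma~\ref{lem:enc} iv).
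\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
Rescale the source so that $s=1$. With $c$ as in the proof of Lemma~\ref{lem:enc}, we have
\[
|c(\xi+i\eta)|\le e^{\eta^2/2}c(\xi)\le e^{\eta^2/2}
\]
By Lemma~\ref{lem:inv} ii), Lemma~\ref{lem:closure} applies to $\Phi=1-c$ and $Y=Y_s$.

Let $\mathcal{V}\subset L^1(\varphi_1)$ be the sum of the closed span of $\{e^{xy}:y\in Y_s\}$ and the line spanned by $xL_s(x)$. It is a closed subspace whose elements extend to entire functions. Let $H\subset L^\infty$ be its annihilator.

For $h\in H$, Fubini's theorem gives $\int hg_s=0$, and $\int xhg_s=0$ by construction. Also, $g_s$ has zero mean. Hence, if $\|h\|_\infty<1$, then $(1+h)g_s$ is a zero-mean PDF, and it satisfies \eqref{eq:inv} at level $s$.

For $t\in(\thG,\thM)$, let $H_t$ be the set of $h\in H$ such that
\[
\int\left[(1+h)g_s-f\right]W_t(\{y\}|x)\,\dd x=0\qquad(y\in Y_t)
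\]
It is either empty or a closed affine subspace of $H$. Suppose that $H_t=H$. Then $L_sW_t(\{y\}|\cdot)$ is annihilated by $H$, so it lies in $\mathcal{V}$ by the Hahn--Banach theorem. This function is a positive multiple of $e^{xy}L_s/L_t$. Hence $L_s/L_t$ is entire.

By Lemma~\ref{lem:rigid} ii), there is therefore a countable dense set of levels $t\in(\thG,\thM)$ with $H_t\ne H$. Each of these $H_t$ is nowhere dense in the Banach space $H$. By Baire's theorem, some $h$ with $\|h\|_\infty<1$ avoids all of them.

The anomaly $(1+h)g_s$ is visible at these levels. By Lemma~\ref{lem:inv} i), it is also visible at all levels below $\thG$. Finally, $W_t(\cdot|x)$ is weakly continuous in $t$ for every $x$, so $Q_t$ and $Q_t^{\rm ko}$ are both weakly continuous. The set of levels at which they differ is thus open.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prescribed}]
In any dimension, \eqref{eq:Lbounds} and the inequality $x\cdot y\le\|x\|^2/\theta+\theta\|y\|^2/4$ show that light tails imply
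\begin{equation}
\label{eq:Fpos}
F_\theta(y)\ge e^{\theta\|y\|^2/2}-C_\theta\,e^{\theta\|y\|^2/4}>0
\end{equation}
for large $\|y\|$. For $n=1$, every alphabet is therefore finite and $\thG=0$.

Let $\mathcal{V}\subset L^1(f)$ be the finite-dimensional space spanned by $1,x,\dots,x^k$ and by the functions $W_{s_j}(\{y\}|\cdot)$, for $j\le m$ and $y\in Y_{s_j}$. Let $H\subset L^\infty(f)$ be its annihilator. For $h\in H$ with $\|h\|_\infty<\epsilon$, the PDF $(1+h)f$ has the required moments and gives $\kappa(s_j)=0$ for all $j$.

Suppose that all these PDFs give $\kappa(t)=0$. Then, for $y\in Y_t$, the function $W_t(\{y\}|\cdot)$ equals a linear combination of the above functions on a set of positive measure. The identity extends to $\CC$ as one between meromorphic functions. Multiplying it by $G=\prod_jL_{s_j}$ shows that $G/L_t$ is entire.

By Lemma~\ref{lem:rigid} ii), such $t$ are nowhere dense in $(0,\thM)$. Baire's theorem and weak continuity conclude the argument as in the previous proof.
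\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vector}]
Let $\mathcal{A}$ be the set of real measurable $h$ such that $|h(x)|\le Ce^{-\epsilon\|x\|^2}$ for some $C,\epsilon>0$. Each has an entire transform $\tilde h(y)=\int h(x)e^{x\cdot y}\dd x$. Define
\begin{align*}
N_\theta&=\{h\in\mathcal{A}:\ \tilde h=0\text{ on }Y_\theta\}\\
Z_\theta&=\{y\in\RR^n:\ \tilde h(y)=0\text{ for all }h\in N_\theta\}
\end{align*}
The linear space $N_\theta$ is invariant under translations, and $Y_\theta\subset Z_\theta$.

\emph{Step 1: elements of $N_\theta$ that are positive at infinity.}
For $a>0$, let
\[
h_{\theta,a}=\varphi_{\theta+a}-(f/L_\theta)*\varphi_a
\]
We have
\[
\frac{\|x-x'\|^2}{2a}\ge\frac{\|x\|^2}{2a+\theta}-\frac{\|x'\|^2}{\theta}
\]
With \eqref{eq:Lbounds} and light tails, this shows that the convolution is $O(e^{-\|x\|^2/(2a+\theta)})$. Hence $h_{\theta,a}/\varphi_{\theta+a}\to1$ at infinity.

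The transform of $h_{\theta,a}$ is $e^{a\|y\|^2/2}F_\theta(y)$, so $h_{\theta,a}\in N_\theta$. By \eqref{eq:Fpos}, $Z_\theta$ and $Y_\theta$ are compact. In particular, $\ln L_\theta$ is Lipschitz.

\emph{Step 2: the absence of a reversal.}
Let $\theta_1<\theta_2<\dots$ be the given sequence. Suppose that, for all consecutive terms $s<t$, every anomaly with a PDF that is invisible at $s$ is also invisible at $t$. We claim that
\begin{equation}
\label{eq:mult}
(L_s/L_t)\,N_s\subset N_t
\end{equation}

Given $h\in N_s$, take $a$ so large that $h/\varphi_{s+a}$ is bounded. By Step 1, for small $\epsilon>0$ the function $\varphi_s+\epsilon h_{s,a}$ exceeds a positive multiple of $\varphi_{s+a}$ everywhere. For small $\epsilon'>0$, both functions
\[
L_s\,(\varphi_s+\epsilon h_{s,a}\pm\epsilon'h)
\]
are then positive. They have unit mass by Fubini's theorem and satisfy \eqref{eq:inv} at $s$, hence also at $t$. Subtracting the two identities at $t$ proves \eqref{eq:mult}.

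\emph{Step 3: nested analytic sets.}
The support function of a compact set is differentiable almost everywhere. So there is a direction $\omega$ such that, for each level $\theta$ in the sequence, $y\cdot\omega$ has a unique maximizer $b_\theta$ on $Y_\theta$. As $r\to\infty$, the law $W_\theta(\cdot|r\omega)$ concentrates at $b_\theta$. Therefore
\[
L_\theta(x+r\omega)/L_\theta(r\omega)\to e^{b_\theta\cdot x}
\]

For consecutive $s<t$, put $u(x)=e^{(b_t-b_s)\cdot x}L_s(x)/L_t(x)$. Then $\ln u$ is Lipschitz, and
\begin{equation}
\label{eq:flat}
u(x+r\omega)/u(r\omega)\to1
\end{equation}
locally uniformly in $x$.

Take $h\in N_s$ and apply \eqref{eq:mult} to $h(\cdot-r\omega)$. This gives
\[
\int u(x+r\omega)h(x)e^{x\cdot y}\dd x=0\qquad(y\in Z_t+b_s-b_t)
\]
Divide by $u(r\omega)$ and let $r\to\infty$. By dominated convergence, $\tilde h(y)=0$. Hence $Z_t-b_t\subset Z_s-b_s$.

The compact sets $Z_{\theta_k}-b_{\theta_k}$ thus decrease with $k$. Let $A_k\subset\CC^n$ be the common zero set of all entire functions that vanish on the $k$-th set. The $A_k$ are decreasing analytic sets, and $A_k\cap\RR^n=Z_{\theta_k}-b_{\theta_k}$ by the definition of $Z_\theta$.

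A decreasing sequence of analytic subsets of $\CC^n$ is stationary on every compact set \cite[Chapter 5]{Grauert}. So $Z_t-b_t=Z_s-b_s$ for some consecutive $s<t$. For this pair, \eqref{eq:mult} becomes $uN_s\subset N_s$.

\emph{Step 4: $u$ is constant.}
Choose $R$ such that $h_{s,1}(x)>0$ for $\|x\|>R$. Let $q\ge0$ be any continuous function with $qN_s\subset N_s$. For $y\in Y_s$, any $z\in\RR^n$ and any integer $k\ge1$,
\[
\int q(x)^k\,h_{s,1}(x-z)\,e^{x\cdot y}\,\dd x=0
\]
The integrand can be negative only on the ball $\|x-z\|\le R$. If $q$ anywhere exceeded its maximum over that ball, the integral would be positive for large $k$. So $q$ attains its global maximum on every closed ball of radius $R$.

Apply this first to $q=u$ and then to $q=\max u-u$. It follows that $u$ attains both its global maximum and its global minimum on every such ball. By \eqref{eq:flat}, the two values are equal. Thus $\ln L_s-\ln L_t$ is affine, which contradicts Lemma~\ref{lem:enc} iv).
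\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Let $\xok$ be Gaussian, with principal components of variances $\lambda_j$. By \cite[Lemma 1]{Marchioni}, the encoder discards the components with $\lambda_j\le\theta$. Up to scaling, it adds to each of the others an independent Gaussian noise of variance $\theta\lambda_j/(\lambda_j-\theta)$. This variance increases with $\theta$, so a coarser encoder is a degraded version of a finer one. The data processing inequality proves the first claim.

Suppose now that no pair $s<t<\thM$ has the stated property. We show that $\xok$ is Gaussian.

Let $H\subset L^\infty(f)$ be the annihilator of the polynomials of degree at most two. Write $A_\theta h=\Exp[h(\xok)|y]$ for the encoder at level $\theta$. If $h\in H$ and $|h|\le\frac12$, the PDF $(1+h)f$ gives
\[
\kappa(\theta)=\Exp\left[A_\theta h\,\ln(1+A_\theta h)\right]
\]
This lies between $\frac12\|A_\theta h\|_2^2$ and $2\|A_\theta h\|_2^2$. By scaling $h$, each pair $s<t<\thM$ therefore has a constant $C$ such that $\|A_th\|_2\le C\|A_sh\|_2$ on $H$.

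We turn this inequality into an identity, as in Douglas' lemma \cite{Douglas}. Let $b$ be a bounded function of the symbol at level $t$. The map $A_sh\mapsto\Exp[b\,A_th]$ is a well-defined bounded linear functional. So there is a square-integrable function $a$ of the symbol at level $s$ such that $\Exp[b\,A_th]=\Exp[a\,A_sh]$ for all $h\in H$.

Define the entire function $L_t^b(z)=\int b(y)e^{z\cdot y}\nu_t(\dd y)$, and likewise $L_s^a$. We have shown that $H$ annihilates $L_t^b/L_t-L_s^a/L_s$. This difference thus equals a polynomial $p$ almost everywhere on $\{f>0\}$. By analyticity,
\[
L_s\,L_t^b=L_t\,(L_s^a+pL_s)\quad\text{on }\CC^n
\]

Given $z_0\in\CC^n$, choose $b(y)=e^{-i\,y\cdot{\rm Im}\,z_0}$. Then $L_t^b(z_0)=L_t({\rm Re}\,z_0)>0$, so $L_s/L_t$ is holomorphic near $z_0$. Hence $L_s/L_t$ is entire. The same is true for $t\ge\thM$, where $L_t=1$.

Apply Lemma~\ref{lem:rigid} i) with $G=L_s$ on the interval $(s,\infty)$. It shows that $\ln L_t-\ln L_{t'}$ is a polynomial of degree at most two for all $t,t'>s$. By \eqref{eq:Lbounds}, $\ln L_{t'}\to0$ pointwise as $t'\to\infty$. So $\ln L_t$ is itself such a polynomial, and the PDF $g_t=L_t\varphi_t$ is Gaussian.

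Since $s$ can be taken arbitrarily small, this holds for all $t>0$. As $t\to0$, the laws $g_t=Q_t*\varphi_t$ converge weakly to that of $\xok$, which is therefore Gaussian.
\end{proof}

\end{document}
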